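# Multistage uncertain convex programs: randomized policies, and polynomial sample size for independent stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore and Campi proved that the solution of a convex program with $n$ variables and $N$ sampled constraints has expected violation probability at most $n/(N+1)$. Their theorem requires all variables to be fixed before the uncertainty is observed. We remove this requirement. The uncertainty is revealed in $T$ stages, and decisions may depend on the past in an arbitrary way. We assume compact convex constraint sets, measurability, and the existence of a robustly feasible policy.

We construct two policies whose cost never exceeds the optimal robust cost. The first samples from the conditional laws of the uncertainty and satisfies the original bound $n/(N+1)$, in a sharper product form, using fewer than $2(N+1)^T$ draws. The second is our main result. When the stages are independent, it has expected violation $O(Tn^4/N)$ from only $N$ sample paths in total. Examples show that the ordinary scenario tree can need exponentially many paths, and that, without independence, so many draws are needed by any method that guarantees the cost with certainty. The results concern sample size, not running time.

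## 1. Introduction

Consider the uncertain convex program

$$\min_{x\in\mathcal X\subset\mathbb R^n} c^Tx\quad\text{subject to}\quad f(x,\delta)\le 0,\quad \delta\in\Delta, \tag{1}$$

where $\delta$ has law $P$. Let $\hat x_N$ solve (1) with $\Delta$ replaced by $N$ independent samples. Theorem 1 of Calafiore and Campi [6] states that the probability $V(\hat x_N)$ of violating a new constraint satisfies

$$E[V(\hat x_N)]\le \frac{n}{N+1}. \tag{2}$$

No smoothness, feasibility margin or bound on a VC dimension is needed.

In planning and control, decisions and observations alternate:

$$x_1,\ \delta_1,\ x_2,\ \delta_2,\ \dots,\ x_T,\ \delta_T .$$

Here $x=(x_1,\dots,x_T)$ and $\delta=(\delta_1,\dots,\delta_T)$, and each $x_t$ may depend on $\delta_1,\dots,\delta_{t-1}$. This is the adjustable version of (1), see [2]. Adjustment can lower the cost, and it can make an infeasible problem feasible. But the unknown is now a collection of functions, so the dimension in (2) is in general infinite.

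### 1.1. Existing approaches

For $T=1$ the theory is sharp. Campi and Garatti [7] bounded the probability that $V(\hat x_N)>\epsilon$ by $\sum_{i<n}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$. This bound and (2) are attained by fully supported problems. Later work treats discarded constraints [8] and bounds that depend on the observed number of decisive constraints [9, 5]. It does not give an a-priori sample size for unrestricted multistage policies.

For several stages, Bertsimas and Caramanis [3] and Vayanos, Kuhn and Rustem [16] restrict the policy to a finitely parameterized family and then sample the constraints. The sample size depends on the family, and the cost is compared with the best member of the family. Bertsimas, Shtern and Sturt [4] give asymptotic guarantees for multistage linear problems. Sample sizes for multistage expected-cost problems, as in [15], rest on regularity conditions that are absent from (2).

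The closest work is that of Maggioni, Dabbene and Pflug [13]. They sample each stage of a multistage robust problem, without decision rules, and bound a related notion of violation probability. The number of samples they require at a stage grows with the tree built at the earlier stages, and becomes prohibitive beyond a few periods.

### 1.2. Sampled policies

This paper addresses the following question.

> *How many samples are needed to construct a policy that costs no more than the best robust policy and violates only a small portion of the constraints?*

Theorem 1 shows that (2) survives unchanged if $N$ is read as the branching factor of a suitable tree. It allows any dependence between stages, and its case $T=1$ is (2). The tree, however, has exponential size.

Theorem 2 removes the exponential when the stages are independent. A total of $O(Tn^3(n+\log(1/\beta))/\epsilon)$ sample paths gives violation at most $\epsilon$ with confidence $1-\beta$. We know of no earlier bound that is polynomial in $n$ and $T$ for unrestricted policies under convexity alone.

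The difficulty is that a small sample must be reused at many nodes of the tree. The first decision can then depend on exponentially many sample values and overfit them (Section 5.1). Counting support constraints no longer helps, and a different policy is needed.

Several ideas are borrowed. Drawing a new look-ahead tree at each stage is the sparse sampling scheme of Kearns, Mansour and Ng [12]. Theorem 1 combines it with the leave-one-out argument of [6]. For Theorem 2, the choice of one coordinate at a time by a quasi-convex score comes from Beimel, Moran, Nissim and Stemmer [1]. The convexification of an error count comes from Kaplan, Mansour, Stemmer and Tsfadia [11]. Both of those papers concern private learning of halfspaces. Lemma 3 is an inequality of the type introduced by Maurey [14].

Section 2 states the results and Section 3 proves them. Section 4 gives extensions, Section 5 gives examples and lower bounds, and Section 6 concludes.

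## 2. Randomized approach to multistage convex programming

Let $x_t\in\mathbb R^{n_t}$ with $n_t\ge1$. Put $d_t=n_1+\dots+n_t$ and $n=d_T$, so that $T\le n$. Write

$$C(\delta)=\{x\in\mathcal X: f(x,\delta)\le0\}.$$

A *history* is an initial segment $h=(\delta_1,\dots,\delta_{t-1})$ of a path $\delta$. A *policy* is a map $\delta\mapsto\pi(\delta)\in\mathbb R^n$ whose $t$-th block depends only on $\delta_1,\dots,\delta_{t-1}$.

The cost is a linear function of $x_1$. After a change of coordinates we take it to be the first scalar coordinate of $x_1$. Section 4.1 reduces costs involving all stages to this case.

**Assumption 1.** The set $\mathcal X$ is compact and convex, and every $C(\delta)$ is closed and convex. Some policy satisfies $\pi(\delta)\in C(\delta)$ for all $\delta\in\Delta$.

We call such policies *robustly feasible* and write $J^*$ for the infimum of their costs. As in [6], measurability of the quantities that occur is assumed. Logarithms are natural.

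**Definition 1 (Violation probability).** For a policy $\pi$, let $V(\pi)=P\{\delta:\pi(\delta)\notin C(\delta)\}$.

A *prefix* is a vector $y\in\mathbb R^j$ of values for the first $j$ scalar coordinates of $x$. Let $\mathcal X_j$ be the projection of $\mathcal X$ on these coordinates.

**Definition 2 (Feasible prefixes).** Let $\Gamma\subset\Delta$ be finite and nonempty. A *plan* on $\Gamma$ is a family $x^\gamma\in C(\gamma)$, $\gamma\in\Gamma$, such that $x^\gamma_t=x^{\gamma'}_t$ whenever $\gamma$ and $\gamma'$ agree in their first $t-1$ components. The set $K_j(\Gamma)$ consists of the $y\in\mathbb R^j$ for which there is a plan all of whose members begin with $y$. We put $K_j(\emptyset)=\mathcal X_j$.

Each $K_j(\Gamma)$ is a compact convex subset of $\mathcal X_j$, and it shrinks as $\Gamma$ grows. If the paths in $\Gamma$ share their first $t-1$ components, the members of a plan share their first $d_t$ coordinates. In that case

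$$K_j(\Gamma)\ \text{ is the projection of }\ K_{j'}(\Gamma)\qquad\text{for } j\le j'\le d_t. \tag{3}$$

Our first policy uses the conditional laws of $\delta_t$ given the past. To generate a *branch* at a history $h$, draw one successor of $h$. Below it, grow a tree in which every incomplete history has $N+1$ independently drawn successors. The branch is the resulting set of complete paths.

**Definition 3 (Tree policy).** At stage $t$, draw $N$ new independent branches $\Gamma_1,\dots,\Gamma_N$ at the observed history. The policy $\hat\pi_N$ takes the lexicographically smallest $x_t$ such that

$$(x_1,\dots,x_t)\in K_{d_t}(\Gamma_i),\qquad i=1,\dots,N.$$

If there is no such $x_t$, it acts arbitrarily.

**Theorem 1.** *Let Assumption 1 hold and let $N\ge\max_t n_t$. The cost of $\hat\pi_N$ is at most $J^*$, and*

$$E[V(\hat\pi_N)]\le 1-\prod_{t=1}^T\Big(1-\frac{n_t}{N+1}\Big)\le\frac n{N+1}, \tag{4}$$

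*where the expectation is over the draws made by the policy.*

Stage $t$ uses $(N+1)^{T-t+1}-1$ draws, so a run uses fewer than $2(N+1)^T$. To reduce this number we use independence.

**Assumption 2.** $\Delta=\Delta_1\times\dots\times\Delta_T$ and $P=P_1\times\dots\times P_T$.

An *array* $S$ is a table with $L$ rows and $T$ columns. Each entry of column $t$ is either an element of $\Delta_t$ or blank. Under the law $Q_p$ the entries are independent, and an entry of column $t$ is drawn from $P_t$ with probability $p$ and is blank otherwise. Under Assumption 2, such an array is obtained from $L$ sample paths by blanking entries at random.

For a history $h$ of length $t-1$, let $\Gamma(h,S)$ be the set of paths that begin with $h$ and continue with non-blank entries of columns $t,\dots,T$, in all combinations. For a complete path $h$, this set is $\{h\}$.

**Definition 4 (Score).** For a prefix $y\in\mathbb R^j$, let $g(y\mid h,S)$ be the smallest integer $k\ge0$ such that

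$$y\in\operatorname{conv}\bigcup_{S'}K_j(\Gamma(h,S')), \tag{5}$$

where $S'$ ranges over the arrays obtained from $S$ by blanking at most $k$ entries. If there is no such $k$, the score is $+\infty$.

**Definition 5 (Score policy).** Let $N=nL$ and $\lambda=1/(n+T)$. Split $N$ independent sample paths into $n$ batches of size $L$, one for each scalar coordinate of $x$. If coordinate $j$ belongs to stage $t$, blank entries of batch $j$ independently so as to obtain an array $S^{(j)}$ with law $Q_p$, where

$$p=e^{-\lambda((j-1)+(t-1))}.$$

The policy $\tilde\pi_N$ fixes the coordinates in order. Given the prefix $y\in\mathbb R^{j-1}$ already fixed and the observed history $h$, it sets coordinate $j$ equal to the smallest minimizer of

$$u\mapsto g\big((y,u)\mid h,S^{(j)}\big).$$

Lemma 2 shows that this minimizer exists. The arrays are prepared in advance, and the policy draws no further samples.

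**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $N$ be a positive multiple of $n$. The cost of $\tilde\pi_N$ is at most $J^*$, and*

$$E[V(\tilde\pi_N)]\le \frac{181\,T n^4}{N}. \tag{6}$$

*Moreover, for each $\beta\in(0,1)$, with probability at least $1-\beta$ over the arrays,*

$$V(\tilde\pi_N)\le\frac{Tn^3}{N}\Big(181\,n+87\log\frac1\beta\Big). \tag{7}$$

**Corollary 1.** *Under the assumptions of Theorem 2, if*

$$N\ge \frac{Tn^3}{\epsilon}\Big(181\,n+87\log\frac1\beta\Big),$$

*then $V(\tilde\pi_N)\le\epsilon$ with probability at least $1-\beta$.*

### 2.1. Discussion of the main results

**2.1.1. Relation to the static theorem.** For $T=1$ a branch is a single sample. The tree policy is then the sampled solution of [6] with lexicographic tie-breaking, and (4) is (2). Compactness is used in Theorem 1 only to ensure that the lexicographic minima exist. For $T>1$ the bound $n/(N+1)$ is the same, although the cost now competes with every robustly feasible policy.

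**2.1.2. What must be known.** The score policy uses $f$, $\mathcal X$ and the sample paths. It needs no knowledge of $P$ or $\Delta$. The dependence of $f$ on $\delta$ is arbitrary, and the dimension of $\delta$ plays no role.

**2.1.3. Limitations.** Evaluating the score directly takes exponential time, and we claim no efficient algorithm. We also do not claim that the factor $Tn^4$ is optimal. For $T=1$, (6) is weaker than (2). Its purpose is to remove the exponential dependence on the horizon.

## 3. Technical preliminaries and proofs of Theorems 1 and 2

### 3.1. Preliminaries

The first lemma is the bound on support constraints of [6, Theorem 2 and Section 4.1]. We include the usual short proof.

**Lemma 1.** *Let $D_1,\dots,D_m\subset\mathbb R^k$, $m\ge2$, be compact convex sets with a common point. There are at most $k$ indices whose individual removal changes the lexicographic minimum of the intersection.*

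*Proof.* The points lexicographically smaller than that minimum form a convex set $H$ disjoint from $\bigcap_iD_i$. By Helly's theorem, some subfamily of at most $k+1$ of the sets $H,D_1,\dots,D_m$ has empty intersection. It must include $H$, so it includes at most $k$ of the $D_i$. Removing any other $D_i$ leaves the minimum unchanged. □

The remaining lemmas concern the score, and Assumption 2 is in force. Call a bounded function $G$ of an array *regular* if

$$G(S')\le G(S)\le G(S')+1$$

whenever $S'$ is obtained from $S$ by blanking one entry.

**Lemma 2.** *Let $h$ have length $t-1$, where $t\le T$. Let $y\in\mathcal X_j$, where $j\le d_t$.*

*(a) The function $S\mapsto g(y\mid h,S)$ is regular, is at most $L$, and depends only on columns $t,\dots,T$.*

*(b) If $j<d_t$, the nonempty sublevel sets of $u\mapsto g((y,u)\mid h,S)$ are compact intervals. The minimum of this function is $g(y\mid h,S)$, and every minimizer satisfies $(y,u)\in\mathcal X_{j+1}$.*

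*(c) If $j=d_t$, all but at most $(d_t+1)\,g(y\mid h,S)$ of the non-blank entries $z$ of column $t$ satisfy*

$$g(y\mid (h,z),S)\le g(y\mid h,S).$$

*Proof.* Let $H_j^k(S)$ denote the convex hull in (5). It is a compact convex subset of $\mathcal X_j$.

(a) Blanking the last column makes $\Gamma(h,S)$ empty, so $H_j^L(S)=\mathcal X_j$. If $S'$ is $S$ with one entry blanked, then

$$H_j^k(S)\subset H_j^k(S')\subset H_j^{k+1}(S),$$

which gives regularity. Columns before $t$ do not enter $\Gamma(h,S)$.

(b) The sublevel sets are sections of the sets $H_{j+1}^k(S)$. Projection commutes with unions and convex hulls, so by (3) the projection of $H_{j+1}^k(S)$ is $H_j^k(S)$. The assertions follow.

(c) Let $k=g(y\mid h,S)$. By Carathéodory's theorem, $y$ is a convex combination of points $y^l\in K_{d_t}(\Gamma(h,S^l))$, $l=0,\dots,d_t$, where each $S^l$ comes from blanking at most $k$ entries of $S$. At most $(d_t+1)k$ entries are blanked in at least one of these operations.

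Let $z$ be any other non-blank entry of column $t$. Then $\Gamma((h,z),S^l)\subset\Gamma(h,S^l)$, so $y^l\in K_{d_t}(\Gamma((h,z),S^l))$ for every $l$. The same convex combination gives $g(y\mid(h,z),S)\le k$. □

For a complete path $h$ and $y\in\mathbb R^n$, the score does not depend on $S$. It is $0$ if $y\in C(h)$ and $+\infty$ otherwise.

Write $E_p$ for expectation under $Q_p$. The next lemma says that a regular function which is occasionally small is usually small on a slightly sparser array.

**Lemma 3.** *If $G$ is regular, $0<p\le1$ and $p'=pe^{-\lambda}$, then*

$$E_{p'}[e^{\lambda G}]\;E_p[e^{-\lambda G}]\le1 .$$

*Proof.* We use induction on the number of entries. For one entry, subtract a constant so that $G$ vanishes at the blank. Then $0\le G(z)\le1$ for every non-blank $z$, and

$$p'\big(e^{\lambda G(z)}-1\big)=p'e^{\lambda G(z)}\big(1-e^{-\lambda G(z)}\big)\le p\big(1-e^{-\lambda G(z)}\big).$$

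Let $A$ be the mean of the right side over $z$. The product to be bounded is at most $(1+A)(1-A)\le1$.

For several entries, let $\tilde G=-\lambda^{-1}\log E_p^{(1)}[e^{-\lambda G}]$, where only the first entry is averaged. This is a regular function of the other entries. The one-entry case gives $E^{(1)}_{p'}[e^{\lambda G}]\le e^{\lambda\tilde G}$. By induction,

$$E_{p'}[e^{\lambda G}]\le E_{p'}[e^{\lambda\tilde G}]\le \frac1{E_p[e^{-\lambda\tilde G}]}=\frac1{E_p[e^{-\lambda G}]}.\qquad\square$$

We follow a run of the score policy with a potential. For a prefix $y$ of length $|y|$ and an incomplete history $h$ of length $|h|$, define

$$\Phi(y,h)=\log E_p\big[e^{\lambda g(y\mid h,S)}\big],\qquad p=p(y,h)=e^{-\lambda(|y|+|h|)}. \tag{8}$$

The array in (8) is a new one, so $\Phi$ is a deterministic function. Each new coordinate or observation multiplies $p$ by $e^{-\lambda}$, and always $p\ge e^{-1}$. The next two lemmas control the change of $\Phi$ at these two kinds of steps.

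**Lemma 4 (Fixing a coordinate).** *Let $h$ have length $t-1<T$, let $y\in\mathcal X_j$ with $j<d_t$, and put $p=p(y,h)$. Let $\hat u(S)$ be the smallest minimizer of $u\mapsto g((y,u)\mid h,S)$. There is a function $\zeta(S)\ge0$ such that*

$$\Phi\big((y,\hat u(S)),h\big)\le\Phi(y,h)+\zeta(S),\qquad E_p[e^{\zeta/4}]\le4 .$$

*Proof.* Write $G(S)=g(y\mid h,S)$ and $\Phi=\Phi(y,h)$. Fix a number $u$ with $(y,u)\in\mathcal X_{j+1}$, and set

$$G_-(S)=\min_{v\le u}g((y,v)\mid h,S),\qquad F_-(u)=Q_p\{\hat u\le u\},$$

$$G_+(S)=\min_{v\ge u}g((y,v)\mid h,S),\qquad F_+(u)=Q_p\{\hat u\ge u\}.$$

Both minima may be restricted to the $v$ with $(y,v)\in\mathcal X_{j+1}$. Hence $G_\pm$ are regular by Lemma 2(a).

By Lemma 2(b), $G_-=G$ on the event $\{\hat u\le u\}$. The Cauchy–Schwarz inequality gives

$$F_-(u)^2\le E_p[e^{\lambda G}]\;E_p\big[e^{-\lambda G}\mathbf 1\{\hat u\le u\}\big]\le e^{\Phi}E_p[e^{-\lambda G_-}].$$

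With $p'=pe^{-\lambda}$, Lemma 3 yields $E_{p'}[e^{\lambda G_-}]\le e^\Phi F_-(u)^{-2}$. In the same way, $E_{p'}[e^{\lambda G_+}]\le e^\Phi F_+(u)^{-2}$.

Since the sublevel sets are intervals, $g((y,u)\mid h,S)\le\max(G_-(S),G_+(S))$. Therefore

$$\Phi((y,u),h)\le\Phi+\log\big(F_-(u)^{-2}+F_+(u)^{-2}\big). \tag{9}$$

This inequality is deterministic and holds for every admissible $u$, so we may substitute $u=\hat u(S)$. Let $\zeta(S)$ be the resulting logarithm, which is nonnegative.

For every $\alpha\in[0,1]$ we have $Q_p\{F_\pm(\hat u)\le\alpha\}\le\alpha$. Hence $E_p[F_\pm(\hat u)^{-1/2}]\le2$, and

$$E_p[e^{\zeta/4}]\le E_p[F_-(\hat u)^{-1/2}]+E_p[F_+(\hat u)^{-1/2}]\le4.\qquad\square$$

**Lemma 5 (Making an observation).** *Let $h$ have length $t-1<T$, let $y\in\mathcal X_{d_t}$, and put $\Phi=\Phi(y,h)$. There is a set $B(y,h)\subset\Delta_t$ with*

$$P_t(B(y,h))\le\frac{8e\,n^2}{L}\,(\Phi+\log16) \tag{10}$$

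*such that every $z\notin B(y,h)$ satisfies*

- *$\Phi(y,(h,z))\le\Phi+\log16$, if $t<T$;*
- *$y\in C((h,z))$, if $t=T$.*

*Proof.* Put $p=p(y,h)$, $G(S)=g(y\mid h,S)$ and $G_z(S)=g(y\mid(h,z),S)$. Define

$$a=\frac{\Phi+\log4}{\lambda},\qquad B=B(y,h)=\big\{z:\ Q_p\{G_z\le a\}<\tfrac14\big\}.$$

Let $z\notin B$. If $t=T$, then $G_z$ is a finite constant, so $y\in C((h,z))$. If $t<T$, then $G_z$ is regular and $E_p[e^{-\lambda G_z}]\ge e^{-\lambda a}/4$. Lemma 3 gives

$$\Phi(y,(h,z))\le\lambda a+\log4=\Phi+\log16.$$

It remains to bound $b=P_t(B)$. Draw $S$ from $Q_p$. Let $Y$ be the number of non-blank entries of column $t$ that lie in $B$. Let $Z$ be the number of these entries $z$ for which $G_z(S)\le a$.

The variable $Y$ is binomial with parameters $L$ and $pb$. A binomial law has a median no smaller than the integer part of its mean [10]. Thus $Y\ge\lfloor Lpb\rfloor$ with probability at least $1/2$.

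For fixed $z$, the function $G_z$ does not depend on column $t$. Conditionally on that column, the mean of $Z$ is therefore less than $Y/4$ whenever $Y>0$. By Markov's inequality, the conditional probability that $Z\le Y/2$ exceeds $1/2$. This is also true when $Y=0$. Consequently the event

$$\{Y\ge\lfloor Lpb\rfloor,\ Z\le Y/2\}$$

has probability greater than $1/4$.

On the other hand, $Q_p\{G>a\}\le e^{\Phi-\lambda a}=1/4$. So some array belongs to the displayed event and has $G\le a$. For this array, $Y-Z$ entries of column $t$ satisfy $G_z>a\ge G$. Lemma 2(c) gives

$$\tfrac12\lfloor Lpb\rfloor\le Y-Z\le(d_t+1)a .$$

Since $d_t+1\le2n$ and $1/\lambda\le2n$,

$$Lpb\le 8n^2(\Phi+\log4)+1\le8n^2(\Phi+\log16).$$

Now (10) follows from $p\ge e^{-1}$. □

### 3.2. Proof of Theorem 1

The first decision of any robustly feasible policy belongs to every set $K_{d_1}(\Gamma_i)$. The cost of $\hat\pi_N$ is therefore at most $J^*$.

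To bound the violation, draw one tree of depth $T$ in which every incomplete history has $N+1$ conditionally independent successors. Independently, draw $i_1,\dots,i_T$ uniformly and independently from $\{1,\dots,N+1\}$. Let $\delta$ be the path that follows child $i_t$ at stage $t$. At that stage, give the policy the branches through the other $N$ children.

By symmetry, the joint law of $\delta$ and these branches is the same as if every $i_t$ were $N+1$. That is the law in Definition 3, with $\delta$ distributed according to $P$. We may therefore fix the tree and bound the probability of failure over the indices alone.

Call the run *viable before stage $t$* if

$$(x_1,\dots,x_{t-1})\in K_{d_{t-1}}(\Gamma),$$

where $\Gamma$ is the set of all paths of the tree through the current node and $d_0=0$. By Assumption 1, the run is viable before stage 1.

Suppose it is viable before stage $t$. Let $\Gamma_1,\dots,\Gamma_{N+1}$ be the branches through the children, and put

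$$D_i=\{x_t:\ (x_1,\dots,x_t)\in K_{d_t}(\Gamma_i)\}.$$

These compact convex sets do not depend on $i_t$. They have a common point, by (3) and the inclusions $K_{d_t}(\Gamma)\subset K_{d_t}(\Gamma_i)$.

The policy selects the lexicographic minimum of $\bigcap_{i\ne i_t}D_i$. By Lemma 1, this point also lies in $D_{i_t}$ for all but at most $n_t$ values of $i_t$. So the run is viable before stage $t+1$ with conditional probability at least $1-n_t/(N+1)$.

Viability before stage $T+1$ means $x\in C(\delta)$. Multiplying the conditional probabilities gives the first inequality in (4). The second follows from $\prod_t(1-a_t)\ge1-\sum_ta_t$ for $a_t\in[0,1]$. □

### 3.3. Proof of Theorem 2

By Assumption 2, $\Gamma(\emptyset,S)\subset\Delta$ for every array $S$. Every robustly feasible policy restricts to a plan on this set when it is nonempty. Hence $g(\emptyset\mid\emptyset,S)=0$ for all $S$, and

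$$\Phi(\emptyset,\emptyset)=0.$$

The first coordinate chosen by $\tilde\pi_N$ is thus the minimum of $K_1(\Gamma(\emptyset,S^{(1)}))$, which is at most $J^*$. By Lemma 2(b), every later choice is well defined and keeps the prefix in the projection of $\mathcal X$.

Let $\omega=(S^{(1)},\dots,S^{(n)})$, and run the policy on an independent path $\delta$ with law $P$. Let $\zeta_j$ be the quantity supplied by Lemma 4 when coordinate $j$ is fixed.

Given $\delta$ and $S^{(1)},\dots,S^{(j-1)}$, the current pair $(y,h)$ is determined, and $S^{(j)}$ has law $Q_{p(y,h)}$. The conditional expectation of $e^{\zeta_j/4}$ is therefore at most $4$. With $W=\zeta_1+\dots+\zeta_n$ we obtain

$$E[e^{W/4}]\le4^n. \tag{11}$$

Call stage $t$ *bad* if $\delta_t\in B(y,h)$, where $y=(x_1,\dots,x_t)$ and $h=(\delta_1,\dots,\delta_{t-1})$. By Lemma 5, a run with no bad stage ends with $x\in C(\delta)$.

Suppose that no stage before $t$ is bad. By Lemmas 4 and 5, the potential just before $\delta_t$ is observed satisfies

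$$\Phi(y,h)\le\zeta_1+\dots+\zeta_{d_t}+(t-1)\log16 .$$

This supposition, the pair $(y,h)$ and the variables $\zeta_1,\dots,\zeta_{d_t}$ depend only on $\omega$ and $\delta_1,\dots,\delta_{t-1}$. By Assumption 2, $\delta_t$ is independent of them. Put $\bar W=E[W\mid\omega]$. Using (10), $\zeta_j\ge0$ and $t\le n$, we get

$$\Pr\{t\text{ is the first bad stage}\mid\omega\}\le\frac{8e\,n^2}{L}\big(\bar W+n\log16\big).$$

Summing over $t$ and substituting $L=N/n$ gives

$$V(\tilde\pi_N)\le\frac{8e\,Tn^3}{N}\big(\bar W+n\log16\big). \tag{12}$$

By (11) and Jensen's inequality, $E[e^{\bar W/4}]\le4^n$ and $E[\bar W]\le4n\log4$. By Markov's inequality,

$$\bar W\le4n\log4+4\log(1/\beta)$$

with probability at least $1-\beta$. Finally, $8e(4\log4+\log16)<181$ and $32e<87$. Substitution in (12) proves (6) and (7). □

Corollary 1 follows directly from (7).

## 4. Extensions

### 4.1. Problems with a cost over all stages

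Let the cost be a bounded function $s(x,\delta)$ that is convex and continuous in $x$. Add a first coordinate $\tau$ to $x_1$, ranging over a compact interval that contains the values of $s$, and add the constraint $s(x,\delta)\le\tau$.

Both theorems apply with $n_1$ and $n$ increased by one. The policy announces a budget no larger than the optimal worst-case cost. The violation bound then covers the event that it either exceeds this budget or breaks a constraint.

### 4.2. Problems with final recourse

Suppose that further variables may be chosen after $\delta_T$ is observed, and that the joint constraint set is compact and convex for each $\delta$. Its projection on $x$ is compact and convex, and can serve as $C(\delta)$. These final variables therefore do not count toward $n$.

### 4.3. Problems driven by independent innovations

The function $f$ may depend on the whole path. Theorem 2 thus covers any process generated by a known recursion from independent, observable innovations with unknown laws. One takes the innovations as $\delta_1,\dots,\delta_T$.

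## 5. Examples and lower bounds

### 5.1. The ordinary scenario tree can need exponentially many paths

Under Assumption 2, the natural extension of the sampled program of [6] is the following. Put all $N$ paths in one array $S$, and minimize the cost over plans on $\Gamma(\emptyset,S)$.

**Proposition 1.** *For each $T\ge2$ there is a problem satisfying Assumptions 1 and 2, with $n=T+2$, that has the following property. With probability at least $1-(T-1)2^{1-N}$, every policy whose first decision is that of an optimal plan on $\Gamma(\emptyset,S)$ has*

$$V\ge1-N/2^{T-1}.$$

*Proof.* Let $m=2^{T-1}$ and $M=2^m-1$. Let $\delta_1,\dots,\delta_{T-1}$ be fair bits, which encode an index $\iota\in\{1,\dots,m\}$. Let $\delta_T$ be uniform on $\{1,\dots,m\}$.

The map $\sigma(A)=\sum_{i\in A}2^{i-1}$ is a bijection from the subsets of $\{1,\dots,m\}$ to $\{0,\dots,M\}$. Define $\varphi_i$ on $[0,M]$ by linear interpolation of the values

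$$\varphi_i(\sigma(A))=\sigma(A)^2+\tfrac12\mathbf 1\{i\notin A\}.$$

Its first differences are at least $1/2$ and its second differences are at least $1$. So $\varphi_i$ is strictly increasing and convex.

Take $x_1=(u,s,w_1)$ and $x_t=w_t$ for $t\ge2$. The cost $u$ ranges over $[0,M^2+1]$ and the other variables over $[0,M]$. Put $r_0=s$. For $1\le t<T$, put $r_t=w_t$ if $\delta_t=0$ and $r_t=r_{t-1}-w_t$ if $\delta_t=1$. The constraints are

$$u\ge\varphi_{\delta_T}(s),\qquad r_{T-1}\ge2^{\iota-1}\mathbf 1\{\delta_T=\iota\}.$$

For any policy, the $m$ values of $r_{T-1}$ sum to $s$. Conversely, every division of $s$ into $m$ nonnegative parts is produced by some policy. In particular, $s=M$ and $u=M^2+1$ extend to a robustly feasible policy.

With the stated probability, both bits occur in each of the first $T-1$ columns. Let $A$ be the set of values in the last column. A pair $(u,s)$ in the given ranges then extends to a plan exactly when $s\ge\sigma(A)$ and $u\ge\max_{i\in A}\varphi_i(s)$. Every optimal plan therefore has $s=\sigma(A)$ and $u=\sigma(A)^2$.

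This pair violates the first constraint whenever $\delta_T\notin A$, whatever the later decisions. Since $|A|\le N$, the claim follows. □

At $N=2^{T-2}$ the ordinary tree thus has $V\ge1/2$ with probability tending to one as $T$ grows. On the same data, discarding fewer than $n$ paths, the score policy has expected violation $O(T^5 2^{-T})$.

### 5.2. Dependent stages

Consider a method that does not know $P$ or its support. It may adaptively draw successors of the empty history and of histories it has already generated. Call it *cost-safe* if, for every finitely supported $P$, its cost is almost surely at most the robust optimum for the support of $P$. The tree policy is cost-safe.

**Proposition 2.** *For each $T$ there are constraints with $n_t=2$, satisfying Assumption 1, and a law $P$ with the following property. Every cost-safe method that always fixes $x_1$ after fewer than $2^T$ draws fails with probability at least $1/2$.*

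*Proof.* Let $x_t=(z_t,w_t)\in[0,1]^2$, with cost $z_1$, and put $z_{T+1}=1$. Impose

$$z_{t+1}\le1-|w_t-(1-z_t)\delta_t|,\qquad t=1,\dots,T.$$

The choice $z_t=1$, $w_t=0$ is always feasible. Under $P$, let the $\delta_t$ be independent and uniform on $2T$ distinct points of $[0,1]$.

If $z_1<1$, success requires a stage with $z_t<1$ and $w_t=(1-z_t)\delta_t$. At each stage at most one value of $\delta_t$ achieves this. The probability of success is then at most $T/(2T)=1/2$. It remains to show that the method must choose $z_1=0$.

Fix an outcome of its draws, and complete each unfinished leaf of the resulting tree of histories by a single path. The completed tree has fewer than $2^T$ leaves. Call all leaves *heavy*, and call another node heavy if it has at least two heavy children. A heavy root would require $2^T$ leaves, so the root is not heavy.

At a heavy internal node choose $(z_t,w_t)=(1,0)$. At any other internal node choose $z_t=0$, and let $w_t$ be the value of $\delta_t$ leading to its heavy child, or $0$ if it has none. All constraints on the tree hold, and $z_1=0$.

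The uniform law on the leaves therefore has robust optimum $0$, and the same outcome has positive probability under it. Cost-safety forces $z_1=0$ on that outcome. There are finitely many outcomes, so the conclusion also holds almost surely for randomized methods. □

### 5.3. Sharpness of Theorem 1

Let the $\delta_t=(u_t,v_t)$ be independent and uniform on the unit square. At stage $t$ take variables $(r,a_1,\dots,a_{n_t-1})$ in a large box, with the constraint

$$\Big|v_t-\sum_{i=1}^{n_t-1}a_iu_t^{\,i-1}\Big|\le r .$$

The stages decouple. The tree policy solves $T$ independent Chebyshev fitting problems, each with $N$ points.

Without the box, the fit to $N+1$ points almost surely has exactly $n_t$ support constraints, by the alternation theorem. By symmetry, stage $t$ then fails with probability $n_t/(N+1)$. As the box grows, the probability that it affects the fit tends to zero. Hence $E[V(\hat\pi_N)]$ tends to the first bound in (4), which cannot be lowered for this policy.

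## 6. Conclusions

Under Assumption 1, the bound $n/(N+1)$ extends to unrestricted multistage policies, with $n$ the number of decision variables along one path and $N$ a branching factor. When the stages may be dependent, exponentially many draws are unavoidable if the cost guarantee is to hold with certainty.

When the stages are independent, a number of sample paths polynomial in $n$ and $T$ and linear in $1/\epsilon$ suffices, although the ordinary scenario tree does not achieve this. The best polynomial, and the existence of an efficiently computable policy with such a guarantee, are left open.
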